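\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Sharp thresholds for the global convergence of BFGS-type methods based on function information: a power for one objective, a logarithm for several}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:} The method MFQNMO of Yang, Deng and Tang keeps one BFGS matrix for all objectives and shifts its secant equation by the latest decrease $\xi_k$ in function values. Its convergence theorem assumes that the matrices and their inverses stay bounded. We ask how large a shift $\phi(\xi_k)$ must be to give global convergence on nonconvex problems without this assumption. For one objective and strong Wolfe steps, $\phi(t)=t^p$ is enough if and only if $p<1$. For two or more objectives no power is enough, and $\phi(t)=\ln^{-a}(\e+1/t)$ is enough if and only if $a<2$. When $a\geqslant2$, the iterates can converge to a point that is not Pareto critical. When $1<a<2$, we obtain both a polynomial global rate and, on nondegenerate strongly convex problems, the Dennis--Mor\'e condition.

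\medskip
\noindent{\bf Keywords:} Multiobjective optimization, Modified BFGS update, Function information, Global convergence, Counterexample.

\medskip
\noindent{\bf AMS subject classifications:} 90C29, 90C53, 90C26.

\section{Introduction}
This paper concerns the problem
\begin{equation}
\min_{x\in\R^n} f(x)=(f_1(x),\ldots,f_m(x))^\top,\tag{MOP}\label{MOP}
\end{equation}
where the objectives $f_i:\R^n\to\R$ have Lipschitz continuous gradients and need not be convex.

Descent methods for \eqref{MOP} build on the steepest descent method of Fliege and Svaiter \cite{FS}. Their quasi-Newton versions store either one matrix per objective or a single common matrix. The second choice, made by Ansary and Panda \cite{AP}, Chen et al.\ \cite{CLY}, and Lapucci and Mansueto \cite{LM}, is cheaper. Its secant equation averages the objectives with the multipliers of the current subproblem, so the function being modelled changes from step to step.

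Without convexity, the BFGS method can fail even for $m=1$. Dai \cite{Dai} showed this for Wolfe steps, Mascarenhas \cite{Mas} gave an example with bounded level sets, and Diao \cite{Diao} recently gave examples for all Wolfe constants, with unbounded iterates. The standard remedy, due to Li and Fukushima \cite{LF}, adds to the secant vector a multiple of the step that is proportional to the gradient norm. Prudente and Souza \cite{PS} carried it over to \eqref{MOP}. Their proofs rest on the fact that, if the method failed, this shift would stay away from zero. The self-correction theorem of Byrd and Nocedal \cite{BN} then gives a contradiction.

Yang, Deng and Tang \cite{YDT} combined a common matrix with a different shift, the weighted decrease $\xi_k$ of the objectives. They prove convergence of the resulting method, MFQNMO, under the hypothesis that the matrices have uniformly bounded eigenvalues and inverses. Under that hypothesis the directions satisfy an angle condition whatever the update is, so the effect of the shift is left undetermined. The argument of \cite{LF,PS} is not available either, because $\xi_k$ is summable on every run, successful or not.

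This suggests a question: \emph{for which functions $\phi$ does the shift $\phi(\xi_k)$ by itself force global convergence?} A positive constant does, by \cite{BN}, but it permanently distorts the secant equation. The issue is how fast $\phi$ may vanish at zero. Our answers are the following.

$\bullet$ For $m=1$ and strong Wolfe steps, $\phi(t)=t^p$ forces convergence exactly when $p<1$ (Theorems \ref{thm:power} and \ref{thm:ex1}). The choice $p=1$ of \cite{YDT} is the first power that fails.

$\bullet$ For $m\geqslant2$, every positive power fails, and $\phi(t)=\ln^{-a}(\e+1/t)$ forces convergence exactly when $a<2$ (Theorems \ref{thm:log} and \ref{thm:ex2}). This threshold is the same for Wolfe and strong Wolfe steps and for all line search constants.

$\bullet$ For $1<a<2$, the logarithmic shift is still small enough to give the Dennis--Mor\'e condition (Theorem \ref{thm:local}). No hypothesis on the matrices is used in any of these results.

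Sect.~\ref{sec:pre} collects notation and quoted results, and Sect.~\ref{sec:desc} recalls the search directions. The method and its convergence theorems are in Sect.~\ref{sec:main}. Sect.~\ref{sec:ex} contains the matching counterexamples, and Sect.~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
We use the following notation.

$\bullet$ $[m]=\{1,\ldots,m\}$, and $\Delta_m$ is the unit simplex of $\R^m$.

$\bullet$ $\|\cdot\|$ is the Euclidean or spectral norm, and $\D(x,d)=\max_{i\in[m]}\nabla f_i(x)^\top d$.

$\bullet$ $c$ and $C$ are positive constants that may change from line to line and do not depend on iteration indices.

$\bullet$ For $A\succeq0$ we write $A[x]=x^\top Ax$, and define the symmetric matrix $A^{(v)}$ by $A^{(v)}[x]=\min_{t\in\R}A[x-tv]$.

If $A[v]>0$, then $A^{(v)}=A-Avv^\top A/A[v]$. The map $A\mapsto A^{(v)}$ is monotone, $0\preceq A^{(v)}\preceq A$, and
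\begin{equation}\label{keep}
(A+ww^\top)^{(v)}=A^{(v)}+ww^\top\qquad\text{if }w^\top v=0.
\end{equation}
The BFGS update of $B_k\succ0$ by a pair with $\gamma_k^\top s_k>0$ is the positive definite matrix
\begin{equation}\label{bfgs}
B_{k+1}=B_k^{(s_k)}+\frac{\gamma_k\gamma_k^\top}{\gamma_k^\top s_k}.
\end{equation}

\begin{definition}\cite{FS}
A point $x$ is Pareto critical if $\D(x,d)\geqslant0$ for every $d\in\R^n$.
\end{definition}

\begin{lemma}\label{lem:BN}\cite{BN}
Let $B_k$ satisfy \eqref{bfgs} with $\gamma_k^\top s_k\geqslant c\|s_k\|^2$ and $\|\gamma_k\|\leqslant C\|s_k\|$. Given $G\succ0$, put $\epsilon_k=\|\gamma_k-Gs_k\|/\|s_k\|$, and let $\tilde\beta_k$ be the angle between $G^{1/2}s_k$ and $G^{-1/2}B_ks_k$. Then:

(i) $\sum_{k<K}\ln(1/\cos^2\tilde\beta_k)\leqslant C+C\sum_{k<K}\epsilon_k$ for all $K$.

(ii) If $\sum_k\epsilon_k<\infty$, then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded and $\|(B_k-G)s_k\|/\|s_k\|\to0$.
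\end{lemma}
Part (ii) is \cite[Theorem 3.2]{BN}. Part (i) is the estimate behind it: the positive function $\tr-\ln\det$, evaluated at $G^{-1/2}B_kG^{-1/2}$, increases by at most $C\epsilon_k+\ln\cos^2\tilde\beta_k$ in step $k$.

\begin{lemma}\label{lem:Wh}\cite{Wh34,Gl}
Let $\{x_k\}\subset\R^n$ be bounded, and let $F_k\in\R$ and $\hat g_k\in\R^n$ satisfy, for all $j,k$,
\[
\|\hat g_k-\hat g_j\|\leqslant C\|x_k-x_j\|,\qquad |F_k-F_j-\hat g_j^\top(x_k-x_j)|\leqslant C\|x_k-x_j\|^2 .
\]
Then some function on $\R^n$ with Lipschitz gradient has value $F_k$ and gradient $\hat g_k$ at each $x_k$.
\end{lemma}
Using a smooth cutoff, we may take this function to equal $\|x\|^2$ outside a large ball.

\begin{lemma}\label{lem:As}(\cite{As}; see also \cite{Wu})
There is a map $\Phi:[0,1]\to\R^3$ with $c|t-t'|\leqslant\|\Phi(t)-\Phi(t')\|^2\leqslant C|t-t'|$ for all $t,t'$.
\end{lemma}

\section{Descent directions for MOPs}\label{sec:desc}
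\subsection{The steepest descent direction}
The vector $-d_{SD}(x)$ is the element of least norm in the convex hull of $\nabla f_1(x),\ldots,\nabla f_m(x)$. It is continuous in $x$ and vanishes exactly at the Pareto critical points \cite{FS}.

\subsection{The direction given by a common matrix}
For $B\succ0$, the minimizer of $\D(x,d)+\frac12B[d]$ is $d=-B^{-1}g$, where $g=\sum_i\lambda_i\nabla f_i(x)$ and $\lambda$ solves
\begin{equation}\label{dual}
\min_{\lambda\in\Delta_m}\ \tfrac12B^{-1}\Big[\sum_{i\in[m]}\lambda_i\nabla f_i(x)\Big];
\end{equation}
see \cite{AP,YDT}. The minimal value is $\theta=-\frac12B[d]$, and
\begin{equation}\label{kkt}
\D(x,d)=g^\top d=-B[d],\qquad\|g\|\geqslant\|d_{SD}(x)\|.
\end{equation}
For $m=2$, the vertex $\lambda_i=1$ is the unique solution of \eqref{dual} whenever
\begin{equation}\label{vertex}
(\nabla f_j(x)-\nabla f_i(x))^\top B^{-1}\nabla f_i(x)>0,\qquad j\ne i,
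\end{equation}
because the left side is the derivative of the convex dual function along the edge leaving that vertex.

\section{MFQNMO with a general shift}\label{sec:main}
From now on, $\phi:(0,\infty)\to(0,\infty)$ is nondecreasing.

\begin{algo}\label{alg}
Choose $x_0\in\R^n$, $B_0\succ0$ and $0<\sigma_1<\sigma_2<1$. For $k=0,1,\ldots$ do the following.

\emph{Step 1.} Solve \eqref{dual} at $(x_k,B_k)$ for $\lambda^k$. Put $g_k=\sum_i\lambda_i^k\nabla f_i(x_k)$ and $d_k=-B_k^{-1}g_k$. Stop if $d_k=0$.

\emph{Step 2.} Choose $\alpha_k>0$ so that $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$ satisfy
\begin{equation}\label{wolfe}
f_i(x_{k+1})\leqslant f_i(x_k)+\sigma_1\D(x_k,s_k)\quad(i\in[m]),\qquad \D(x_{k+1},s_k)\geqslant\sigma_2\D(x_k,s_k).
\end{equation}

\emph{Step 3.} Compute
\begin{gather*}
y_k=\sum_i\lambda_i^k(\nabla f_i(x_{k+1})-\nabla f_i(x_k)),\qquad \xi_k=\sum_i\lambda_i^k(f_i(x_k)-f_i(x_{k+1})),\\
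\eta_k=\frac{y_k^\top s_k}{\|s_k\|^2},\qquad m_k=\max\{-\eta_k,0\}+\phi(\xi_k),\qquad\gamma_k=y_k+m_ks_k .
\end{gather*}

\emph{Step 4.} Obtain $B_{k+1}$ from \eqref{bfgs}.
\end{algo}

\begin{assumption}\label{ass}
The set $\{x:f_i(x)\leqslant f_i(x_0),\ i\in[m]\}$ is bounded, and every $\nabla f_i$ is $L$-Lipschitz on $\R^n$.
\end{assumption}

\begin{remark}
For $\phi(t)=t$, Algorithm \ref{alg} is MFQNMO. Under Assumption \ref{ass}, steps satisfying \eqref{wolfe} exist \cite[Proposition 3.2]{LP}. Moreover
\[
\rho_k:=\gamma_k^\top s_k/\|s_k\|^2=\max\{\eta_k,0\}+\phi(\xi_k)>0,
\]
so the algorithm is well defined. A step is a \emph{strong Wolfe step} if in addition $|\D(x_{k+1},s_k)|\leqslant\sigma_2|\D(x_k,s_k)|$. A finite run ends at a Pareto critical point, so we consider only infinite runs.
\end{remark}

Let $\beta_k$ be the angle between $s_k$ and $B_ks_k=-\alpha_kg_k$, and put
\[
\delta_k=-g_k^\top s_k,\qquad b_k=\frac{\|B_ks_k\|^2}{B_k[s_k]},\qquad S_K=\sum_{k<K}\frac1{\rho_k},\qquad \varepsilon_K=\min_{k<K}\|d_{SD}(x_k)\|.
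\]

\subsection{Global convergence for any number of objectives}
We begin with the trace and determinant estimates of Powell \cite{Po76}, written so as to allow $\rho_k\to0$.

\begin{proposition}\label{pro:basic}
Under Assumption \ref{ass}, for all $k\geqslant0$ and $K\geqslant1$,
\begin{gather}
\xi_k\geqslant\sigma_1\delta_k,\qquad\sum_{j\geqslant0}\delta_j\leqslant C,\qquad\|g_k\|^2\cos^2\beta_k\leqslant C\delta_k,\qquad\|\gamma_k\|\leqslant C\|s_k\|,\label{b1}\\
\tr B_K+\sum_{k<K}b_k\leqslant CS_K,\label{b2}\\
\varepsilon_K^2\leqslant C\,\frac{S_K^{1+n/K}}{K}\prod_{k<K}\Big(\frac{\delta_k}{\rho_k}\Big)^{1/K}.\label{b3}
\end{gather}
\end{proposition}
\begin{proof}
By \eqref{kkt} and \eqref{wolfe}, step $k$ lowers every objective by at least $\sigma_1\delta_k$. The objectives are bounded on the level set. This gives the first two inequalities and $\xi_k\leqslant C$. Hence $m_k\leqslant C$, which gives the fourth. The second condition in \eqref{wolfe} yields $(1-\sigma_2)\delta_k\leqslant L\|s_k\|^2$. Since $\|g_k\|\cos\beta_k=\delta_k/\|s_k\|$, the third inequality follows.

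From \eqref{bfgs},
\begin{equation}\label{trdet}
\tr B_{k+1}=\tr B_k-b_k+\frac{\|\gamma_k\|^2}{\gamma_k^\top s_k},\qquad\frac{\det B_{k+1}}{\det B_k}=\frac{\gamma_k^\top s_k}{B_k[s_k]}=\frac{\rho_k}{b_k\cos^2\beta_k}.
\end{equation}
The last term of the trace formula is at most $C/\rho_k$, and $S_K\geqslant cK$. This proves \eqref{b2}, and so $\det B_K\leqslant CS_K^n$. For $k<K$, the determinant ratio is at least $c\varepsilon_K^2\rho_k/(b_k\delta_k)$. Multiply these ratios, take the $K$th root, and use $\prod_{k<K}b_k^{1/K}\leqslant CS_K/K$. The result is \eqref{b3}.
\end{proof}

\begin{theorem}\label{thm:log}
Let Assumption \ref{ass} hold. Suppose that $\phi(t)\geqslant c\ln^{-a}(1/t)$ for small $t$, where $1\leqslant a<2$. Then the iterates of Algorithm \ref{alg} satisfy
\[
\min_{k<K}\|d_{SD}(x_k)\|\leqslant C\,K^{-(2-a)/2}\ln^aK,\qquad K\geqslant2 .
\]
In particular, $\liminf_k\|d_{SD}(x_k)\|=0$, and some accumulation point is Pareto critical.
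\end{theorem}
\begin{proof}
Put $t_k=\ln(\e+1/\delta_k)$ and $\bar t=K^{-1}\sum_{k<K}t_k$. By \eqref{b1} and the monotonicity of $\phi$, we have $\delta_k\leqslant C\e^{-t_k}$ and $1/\rho_k\leqslant1/\phi(\sigma_1\delta_k)\leqslant Ct_k^a$. Since $a\geqslant1$, it follows that
\[
S_K\leqslant C(K\bar t)^a,\qquad\prod_{k<K}(\delta_k/\rho_k)^{1/K}\leqslant C\,\bar t^{\,a}\e^{-\bar t}.
\]
Thus \eqref{b3} becomes
\[
\varepsilon_K^2\leqslant CK^{a-1}\,\bar t^{\,2a+an/K}\e^{-\bar t}.
\]
The right side decreases in $\bar t$ for $\bar t\geqslant2a+an$. Jensen's inequality gives $\bar t\geqslant\ln(K/\sum_{k<K}\delta_k)\geqslant\ln(cK)$. For large $K$ we may therefore replace $\bar t$ by $\ln(cK)$, obtaining $\varepsilon_K^2\leqslant CK^{a-2}\ln^{2a}K$. The remaining $K$ are covered by enlarging $C$. No iterate of an infinite run is critical, so the last assertions follow from compactness and the continuity of $d_{SD}$.
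\end{proof}
Exponents $a<1$ are covered by the case $a=1$.

\subsection{Global convergence for one objective}
Let $m=1$ and write $\phi_k=\phi(\xi_k)$. Now $\eta_k>0$ and $\gamma_k=g_{k+1}-g_k+\phi_ks_k$. The same vector $g_{k+1}$ thus enters both the update and the next direction, and this restricts the growth of $H_k=B_k^{-1}$. Define
\[
h_k=H_k[g_k],\qquad r_k=\frac{s_k}{\delta_k}=-\frac{H_kg_k}{h_k},\qquad\bar r_k=\frac{s_k}{\delta_k+\phi_k\|s_k\|^2},\qquad G_k=H_k-h_kr_kr_k^\top .
\]
Then $G_k=H_k^{(g_k)}\succeq0$ and $G_kg_k=0$. The next lemma is in the spirit of Powell's recurrences for the unshifted variable metric method with exact searches \cite{Po72}.

\begin{lemma}\label{lem:G}
Let $m=1$ and $z_k=\|r_{k+1}-\bar r_k\|$. For strong Wolfe steps,
\[
\tr G_{k+1}+h_{k+1}z_k^2\leqslant\tr G_k+4/\rho_k,\qquad\|r_{k+1}\|\leqslant\|r_k\|+z_k .
\]
\end{lemma}
\begin{proof}
Put $\Gamma=\gamma_k^\top s_k=g_{k+1}^\top s_k+\delta_k+\phi_k\|s_k\|^2$ and $V=I-s_k\gamma_k^\top/\Gamma$. Since $Vs_k=0$, the inverse form of \eqref{bfgs} reads
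\begin{equation}\label{inv}
H_{k+1}=VG_kV^\top+s_ks_k^\top/\Gamma .
\end{equation}
Let $W=I+\bar r_kg_{k+1}^\top$ and $J=I-\phi_k\bar r_ks_k^\top$. Then $J$ is symmetric, $0\preceq J\preceq I$, $Ws_k=\Gamma\bar r_k$ and $WV=J+\bar r_kg_k^\top$. Multiply \eqref{inv} by $W$ on the left and by $W^\top$ on the right. Using $H_{k+1}g_{k+1}=-h_{k+1}r_{k+1}$ and $G_kg_k=0$, we get
\[
G_{k+1}+h_{k+1}(r_{k+1}-\bar r_k)(r_{k+1}-\bar r_k)^\top=JG_kJ+\Gamma\bar r_k\bar r_k^\top .
\]
A strong Wolfe step has $\Gamma\leqslant2(\delta_k+\phi_k\|s_k\|^2)$, so $\Gamma\|\bar r_k\|^2\leqslant4/\rho_k$. Taking traces proves the first inequality. The second follows from $\|\bar r_k\|\leqslant\|r_k\|$.
\end{proof}

\begin{theorem}\label{thm:power}
Let $m=1$ and let Assumption \ref{ass} hold. Suppose that $\phi(t)\geqslant ct^p$ for small $t$, where $0<p<1$. Then Algorithm \ref{alg} with strong Wolfe steps satisfies $\liminf_k\|\nabla f(x_k)\|=0$.
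\end{theorem}
\begin{proof}
Suppose instead that $\|g_k\|\geqslant c$ for all $k$. We have $1/h_k=b_k/\|g_k\|^2$, $b_K\leqslant\tr B_K$ and $2z_k\leqslant h_{k+1}z_k^2+1/h_{k+1}$. Hence \eqref{b2} and Lemma \ref{lem:G} give
\begin{equation}\label{p1}
\sum_{k<K}(z_k+1/h_k)\leqslant CS_K,\qquad\tr G_k+\|r_k\|\leqslant CS_K\quad(k\leqslant K).
\end{equation}
Put $\mu=2p/(1+p)<1$. By \eqref{wolfe} and the weighted arithmetic--geometric mean inequality,
\begin{equation}\label{p2}
\rho_k\geqslant\frac{1-\sigma_2}{\delta_k\|r_k\|^2}+c\delta_k^p\geqslant c\|r_k\|^{-\mu}.
\end{equation}
So $S_K\leqslant CKS_K^\mu$, and $S_K$ grows at most polynomially. For $k<K$, the matrix $V$ in \eqref{inv} has norm at most $1+C/\rho_k\leqslant CS_K$, whence $\|H_{k+1}\|\leqslant CS_K^3$. Together with \eqref{b2}, this gives
\begin{equation}\label{p3}
K^{-C}\leqslant\det B_k\leqslant K^C\qquad(k\leqslant K,\ K\geqslant2).
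\end{equation}
Since $\|r_k\|\geqslant1/\|g_k\|\geqslant c$, \eqref{trdet} and \eqref{p2} also give
\[
\det B_{k+1}/\det B_k=\rho_kh_k\|r_k\|^2\geqslant ch_k\|r_k\|.
\]

For large $K$, split $\{0,\ldots,K-1\}$ into consecutive blocks with between $\ln K$ and $3\ln K$ elements. On each block $\mathcal I$, \eqref{p3} yields $\prod_{k\in\mathcal I}(ch_k\|r_k\|)\leqslant\e^{C|\mathcal I|}$. Thus some $k\in\mathcal I$ has $\|r_k\|\leqslant C/h_k$. By Lemma \ref{lem:G}, every $j$ in the next block $\mathcal I'$ then satisfies
\[
\|r_j\|\leqslant C\sum_{k\in\mathcal I\cup\mathcal I'}(z_k+1/h_k).
\]
On the first block we use $\|r_j\|\leqslant CS_K$. Summing and applying \eqref{p1}, we obtain $\sum_{j<K}\|r_j\|\leqslant CS_K\ln K$. By \eqref{p2} and H\"older's inequality,
\[
S_K\leqslant CK^{1-\mu}(S_K\ln K)^\mu,\qquad\text{that is,}\qquad S_K\leqslant CK(\ln K)^{\mu/(1-\mu)}.
\]
Finally, \eqref{b3} and the arithmetic--geometric mean inequality give $\varepsilon_K^2\leqslant CS_K^{2+n/K}K^{-3}\to0$, a contradiction.
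\end{proof}

\subsection{Local convergence analysis}
A logarithmic shift vanishes slowly as a function of $\xi_k$. On a strongly convex problem, however, $\xi_k$ decays geometrically, and the shift is summable once $a>1$.

\begin{theorem}\label{thm:local}
Let every $f_i$ have a Lipschitz continuous Hessian with $UI\preceq\nabla^2f_i\preceq LI$, where $U>0$. Suppose that $\phi(t)\leqslant C\ln^{-a}(1/t)$ for small $t$, where $a>1$. Then the following hold for Algorithm \ref{alg}.

(i) $\{x_k\}$ converges R-linearly to a Pareto critical point $x^*$, and $m_k=O(k^{-a})$.

(ii) Suppose that the vectors $\nabla f_i(x^*)$ are affinely independent. Let $\lambda^*\in\Delta_m$ satisfy $\sum_i\lambda_i^*\nabla f_i(x^*)=0$, and put $G=\sum_i\lambda_i^*\nabla^2f_i(x^*)$. Then $\{B_k\}$ and $\{B_k^{-1}\}$ are bounded, and $\|(B_k-G)s_k\|/\|s_k\|\to0$.
\end{theorem}
\begin{proof}
(i) Assumption \ref{ass} holds and $\eta_k\geqslant U$, so Lemma \ref{lem:BN} applies. With the identity as reference matrix, it shows that $\cos\beta_k\geqslant c$ for at least half of the indices $k<K$, for every $K$. Let $x^*$ be an accumulation point, and put $E_k=\min_i(f_i(x_k)-f_i(x^*))\geqslant0$. Strong convexity of $\sum_i\lambda_i^kf_i$ gives $E_k\leqslant\|g_k\|^2/(2U)$. By \eqref{b1},
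\[
0\leqslant E_{k+1}\leqslant E_k-\sigma_1\delta_k\leqslant(1-c\cos^2\beta_k)E_k .
\]
Hence $E_k$ and $\delta_k$ decay geometrically. Since $0<\xi_k\leqslant\delta_k-U\|s_k\|^2/2$, so do $\xi_k$, $\|s_k\|$ and $\|x_k-x^*\|$. Therefore $m_k=\phi(\xi_k)=O(k^{-a})$. Also, by \eqref{b1}, $\|g_k\|\cos\beta_k\leqslant C\e^{-2\zeta k}$ for some $\zeta>0$. Thus $g_k\to0$ along a subsequence, and $x^*$ is critical.

(ii) Affine independence gives
\[
\|\lambda^k-\lambda^*\|\leqslant C\Big\|\sum_i\lambda_i^k\nabla f_i(x^*)\Big\|\leqslant C(\|g_k\|+\|x_k-x^*\|).
\]
By (i), the error $\epsilon_k$ of Lemma \ref{lem:BN} is therefore at most $C\min\{1,\|g_k\|\}$ plus a summable term. Let $\mathcal K=\{k:\cos\beta_k<\e^{-\zeta k}\}$. Outside $\mathcal K$ we have $\|g_k\|\leqslant C\e^{-\zeta k}$. Since $\cos\tilde\beta_k\leqslant C\cos\beta_k$, Lemma \ref{lem:BN}(i) yields $\sum_{k\in\mathcal K,\,k<K}(2\zeta k-C)\leqslant C$ for all $K$. So $\mathcal K$ is finite, $\sum_k\epsilon_k<\infty$, and Lemma \ref{lem:BN}(ii) applies.
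\end{proof}

\begin{remark}
The shift $\phi(t)=\ln^{-3/2}(\e+1/t)$ meets the hypotheses of both Theorem \ref{thm:log} and Theorem \ref{thm:local}. We do not claim a superlinear rate, which also depends on unit steps being accepted.
\end{remark}

\section{Counterexamples}\label{sec:ex}
As in \cite{Dai,Mas,Diao}, we first prescribe iterates and gradients and then interpolate. Whitney's extension theorem was used for this purpose in \cite{Mas}. As in \cite{Diao}, the orbits are not periodic, which leaves us free to choose the function values. In both examples every step satisfies
\begin{equation}\label{exact}
f_i(x_{k+1})=f_i(x_k)+\D(x_k,s_k)\quad(i\in[m]),\qquad\D(x_{k+1},s_k)=0 .
\end{equation}
Such a step is a strong Wolfe step for all $0<\sigma_1<\sigma_2<1$. For convenience, the iterations are numbered from a large index $k_0$.

\subsection{One objective}
\begin{theorem}\label{thm:ex1}
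Suppose that $\phi(t)\leqslant Ct$ for small $t$. There are a function $f\in C^\infty(\R^2)$, with Lipschitz gradient and bounded level sets, and a run of Algorithm \ref{alg} satisfying \eqref{exact}, such that $\|\nabla f(x_k)\|\geqslant1$ for all $k$.
\end{theorem}
\begin{proof}
Let $\ell>0$ be small. Put $u_k=\ell(\sin(k\pi/2)+1/k)$ and $v_k=u_{k+1}-u_k$. Let $w_k=4$ for even $k$ and $w_k=1$ for odd $k$. For slopes $\tau_k$ to be chosen, set
\[
s_k=v_k(1,\tau_k),\qquad g_k=w_k(-\tau_{k-1},1),\qquad\delta_k=-g_k^\top s_k=w_kv_k(\tau_{k-1}-\tau_k).
\]
Then $g_{k+1}^\top s_k=0$. Take $\tau_{k_0-1}=0$ and choose $\tau_{k_0}$ so that $\delta_{k_0}=\ell^2$. Given $\tau_k$, put $\gamma_k=g_{k+1}-g_k+\phi(\delta_k)s_k$, and define $\tau_{k+1}$ by $\gamma_k^\top(1,\tau_{k+1})=0$. This equation is equivalent to
\[
\delta_{k+1}=\frac{w_{k+1}v_{k+1}}{v_k}\cdot\frac{\delta_k+\phi(\delta_k)\|s_k\|^2}{w_{k+1}-w_k+\phi(\delta_k)v_k\tau_k}.
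\]
Note that $v_{k+1}/v_k=(-1)^{k+1}+o(1)$. Take $k_0$ large and $\ell$ small. As long as $|\tau_k|\leqslant1$ and $0<\delta_k\leqslant2\ell^2$, the ratio $\delta_{k+1}/\delta_k$ is then within one percent of $1/3$ for even $k$ and of $4/3$ for odd $k$. Also $|\tau_k-\tau_{k-1}|\leqslant2\delta_k/\ell$. By induction, for all $k\geqslant k_0$,
\[
0<\delta_k\leqslant2\ell^2\,2^{-(k-k_0)/2},\qquad|\tau_k|\leqslant14\ell\leqslant1 .
\]
In particular, $\tau_k=\tau_*+O(2^{-k/2})$ for some $\tau_*$.

Define $x_k=(u_k,z_k)$ by $x_{k+1}=x_k+s_k$. The increments of $z_k-\tau_*u_k$ are $O(2^{-k/2})$, so we can choose $z_{k_0}$ with $z_k-\tau_*u_k=O(2^{-k/2})$. Let $w$ be smooth, equal to $4$ for $|u|\leqslant\ell/3$ and to $1$ for $|u|\geqslant2\ell/3$. At $x_k$, the value and gradient of $w(u)(z-\tau_*u)$ differ from $\sum_{j\geqslant k}\delta_j$ and $g_k$ by $O(2^{-k/2})$. The discs of radius $\ell/(8k^2)$ about the points $x_k$ are disjoint. In the $k$th disc, remove both differences by adding an affine function times a rescaled bump function. The derivatives of order $j$ of this correction are $O(k^{2j}2^{-k/2})$, so the sum of the corrections is smooth. A cutoff makes the resulting function $f$ equal to $\|x\|^2$ far from the orbit.

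Since $\delta_{k_0}>0$, there is $B_{k_0}\succ0$ with $B_{k_0}s_{k_0}=-g_{k_0}$. Suppose that $s_k$ is a positive multiple of $d_k$. Then the step satisfies \eqref{exact}, $\xi_k=\delta_k$, $\eta_k>0$, and the algorithm produces our $\gamma_k$. Next, $\gamma_k^\top d_{k+1}=-s_k^\top g_{k+1}=0$. So $d_{k+1}$ and $s_{k+1}$ are descent directions in the plane that are orthogonal to $\gamma_k\neq0$, and they are positive multiples of each other. By induction, $\{x_k\}$ is a run of the algorithm.
\end{proof}

\subsection{Two objectives}
\begin{theorem}\label{thm:ex2}
Let $m\geqslant2$ and $n\geqslant5$. Suppose that $\phi(t)\leqslant C\ln^{-2}(1/t)$ for small $t$. There are objectives $f_1,\ldots,f_m$ on $\R^n$, with Lipschitz gradients and bounded level sets, and a run of Algorithm \ref{alg} satisfying \eqref{exact}, such that $x_k\to x^*$ and
\[
\nabla f_1(x^*)=\cdots=\nabla f_m(x^*)\ne0 .
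\]
In particular, $x^*$ is not Pareto critical.
\end{theorem}

It suffices to treat $m=2$ and $n=5$. For larger $m$ we repeat an objective. For larger $n$ we add the squares of the extra variables, start these at zero, and take the initial matrix block diagonal.

The idea is to maintain an eigenvalue of $B_k$ of order $k^2$ along the gradient, which blocks progress. Between iterations $N$ and $2N$, the matrix is made exponentially small in another direction. A step in that direction has $\xi_k\leqslant\e^{-cN}$, and so a shift $O(N^{-2})$. This is just small enough for one update to quadruple the large eigenvalue.

Put
\[
\ell_k=k^{-1/2}(\ln k)^{-5/8},\qquad\kappa_k=(\ln k)^{-3/2}.
\]
The steps will have length about $\ell_k$, and $\sum\ell_k^2<\infty=\sum\ell_k$. To keep them in a bounded set we follow a snowflake curve, a device that goes back to Whitney \cite{Wh35}.

\begin{lemma}\label{lem:path}
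There is a convergent sequence $u_k\in\R^4$ such that, with $v_k=(u_{k+1}-u_k)/\ell_k$ and for all sufficiently large $j<k$,
\begin{gather}
\|v_k\|\leqslant C,\qquad v_k^\top v_{k+1}\geqslant c,\qquad|\det(v_k,v_{k+1},v_{k+2},v_{k+3})|\geqslant c,\label{path1}\\
\|u_k-u_j\|^2\geqslant c\sum_{i=j}^{k-1}\ell_i^2.\label{path2}
\end{gather}
\end{lemma}
\begin{proof}
Let $P_k=(\cos\frac{k\pi}4,\sin\frac{k\pi}4,\cos\frac{k\pi}2,\sin\frac{k\pi}2)$, a sequence of period $8$. The differences $P_{k+1}-P_k$ satisfy \eqref{path1}. Indeed, consecutive differences have inner product $\sqrt2-1$, and four consecutive ones are independent by the Vandermonde determinant with nodes $\e^{\pm\mathrm i\pi/4},\pm\mathrm i$.

Choose a three-dimensional subspace $Z$ containing none of the finitely many nonzero vectors $P_k-P_j$. Regard the map $\Phi$ of Lemma \ref{lem:As} as taking values in $Z$. For large $k$, put
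\[
t_k=\sum_{i\geqslant k}\ell_i^2,\qquad u_k=\ell_kP_k+\epsilon\Phi(t_k).
\]
Then $v_k=P_{k+1}-P_k+O(\epsilon)+o(1)$, so \eqref{path1} holds for a small fixed $\epsilon>0$.

Write $u_k-u_j=X+Y$, where $X=\ell_kP_k-\ell_jP_j$ and $Y\in Z$. With $R=(t_j-t_k)^{1/2}\geqslant\ell_j$, we have $\|X\|\leqslant3\ell_j$ and $\|Y\|\geqslant c_0R$ for a constant $c_0>0$. If $c_0R\geqslant6\ell_j$, then $\|X+Y\|\geqslant c_0R/2$. Otherwise $k-j\leqslant C$, and so $X=\ell_j(P_k-P_j+o(1))$. If $P_k=P_j$, then again $\|X+Y\|\geqslant c_0R/2$ for large $j$. If $P_k\ne P_j$, the distance from $X+Y$ to $Z$ is at least $c\ell_j\geqslant cR$. This proves \eqref{path2}.
\end{proof}

We now define the matrices. Call $k$ \emph{special} if it is a power of $2$, and \emph{ordinary} otherwise. For $(u,z)\in\R^4\times\R$, write
\begin{equation}\label{form}
B_k[(u,z)]=A_k[u]+T_k(z-\tau_k^\top u)^2,\qquad\nu_k=(-\tau_k,1),\qquad\omega_k=A_k[v_k].
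\end{equation}
Start at $k_0=N_0+1$, where $N_0$ is a large power of $2$, with $A_{k_0}=\kappa_{k_0}I$, $T_{k_0}=N_0^2$ and $\tau_{k_0}=0$. Given $B_k\succ0$, define
\[
\alpha_k=\begin{cases}\kappa_k,&k\text{ ordinary},\\ \ell_k\sqrt{\omega_kT_k},&k\text{ special},\end{cases}\qquad s_k=\Big(\ell_kv_k,\ \ell_k\tau_k^\top v_k-\frac{\alpha_k}{T_k}\Big),
\]
and
\begin{equation}\label{gd}
g_k=-\frac{B_ks_k}{\alpha_k}=\nu_k-\Big(\frac{\ell_kA_kv_k}{\alpha_k},0\Big),\qquad\delta_k=-g_k^\top s_k=\frac{\ell_k^2\omega_k}{\alpha_k}+\frac{\alpha_k}{T_k},\qquad\rho_k=\phi(\delta_k).
\end{equation}
The matrix $B_k^{(s_k)}$ has the form \eqref{form} with data
\begin{equation}\label{prime}
A_k'=A_k^{(v_k)},\qquad T_k'=\frac{T_k}{1+\alpha_k^2/(\ell_k^2\omega_kT_k)},\qquad\tau_k'=\tau_k-\frac{\alpha_kA_kv_k}{\ell_k\omega_kT_k}.
\end{equation}
To see this, write $A_k[u]=A_k'[u]+(v_k^\top A_ku)^2/\omega_k$. The first term is constant along $s_k$, and minimizing the two remaining squares in \eqref{form} along $s_k$ gives \eqref{prime}. The vector $\nu_k'=(-\tau_k',1)$ is orthogonal to $s_k$.

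Put $M_k=0$ for ordinary $k$ and $M_k=k^2-T_k'$ for special $k$. By \eqref{path1}, there is a unique $w_k\in\R^4$ with
\begin{equation}\label{w}
\begin{aligned}
w_k^\top v_{k-1}&=0,& w_k^\top v_k&=\sqrt{\rho_k}\,\|s_k\|/\ell_k,\\
w_k^\top v_{k+1}&=\frac{\sqrt{M_k}\,\kappa_{k+1}}{T_k'\ell_{k+1}},\qquad& w_k^\top v_{k+2}&=\begin{cases}\sqrt{\kappa_k},&k+2\text{ ordinary},\\0,&k+2\text{ special}.\end{cases}
\end{aligned}
\end{equation}
Set
\begin{equation}\label{gam}
\gamma_k=\sqrt{\rho_k}\,\|s_k\|\big(\sqrt{M_k}\,\nu_k'+(w_k,0)\big).
\end{equation}
Then $\gamma_k^\top s_k=\rho_k\|s_k\|^2$. Define $B_{k+1}$ by \eqref{bfgs}. Completing the square shows that
\begin{equation}\label{next}
T_{k+1}=T_k'+M_k,\qquad A_{k+1}=A_k'+\frac{T_k'}{T_{k+1}}w_kw_k^\top,\qquad\tau_{k+1}=\tau_k'-\frac{\sqrt{M_k}}{T_{k+1}}w_k .
\end{equation}
Using \eqref{next} and then \eqref{w}, we find
\[
\big(\sqrt{M_k}\,\nu_k'+(w_k,0)\big)^\top s_{k+1}=\frac{T_k'\ell_{k+1}w_k^\top v_{k+1}-\sqrt{M_k}\,\alpha_{k+1}}{T_{k+1}}=\frac{\sqrt{M_k}\,(\kappa_{k+1}-\alpha_{k+1})}{T_{k+1}}=0,
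\]
since either $M_k=0$ or $k+1$ is ordinary. As $B_{k+1}s_k=\gamma_k$, this says that
\begin{equation}\label{orth}
g_{k+1}^\top s_k=0 .
\end{equation}

In the rest of this section, constants do not depend on $N_0$, and $o(\cdot)$ is uniform in $k\geqslant k_0$ as $N_0\to\infty$.

\begin{proposition}\label{pro:est}
For large $N_0$, the recursion is defined for all $k\geqslant k_0$. Moreover, there is $\nu_*\in\R^5$ with last coordinate $1$ such that
\[
\|s_k\|+\|\gamma_k\|+\|g_k-\nu_*\|\leqslant C\ell_k,\qquad\delta_k\leqslant C\ell_k^2,\qquad s_k^\top s_{k+1}\geqslant c\ell_k^2 .
\]
\end{proposition}
\begin{proof}
We show by induction that
\begin{equation}\label{H}
k^2/8\leqslant T_k\leqslant k^2,\qquad\|\tau_k\|\leqslant1,\qquad\delta_k\leqslant\ell_k .
\end{equation}
Assume \eqref{H} for $k_0\leqslant k<K$. Then $M_k\geqslant0$ for these $k$, so $B_k\succ0$ is defined for $k\leqslant K$. Steps 1--4 below concern $B_k$, $g_k$ and $\delta_k$ for $k\leqslant K$, and $w_k$ for $k<K$. Their constants do not depend on $K$. The letter $N$ denotes a power of $2$ with $N\geqslant N_0$.

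\emph{Step 1: the vectors $w_k$.} By \eqref{H}, $\alpha_k/T_k\leqslant\delta_k\leqslant\ell_k$. Hence $\|s_k\|\leqslant C\ell_k$ and $\rho_k\leqslant C\ln^{-2}k=o(\kappa_k)$. For special $k$ we have $T_k'=T_k/2\geqslant k^2/16$ and $T_{k+1}=k^2$, so $|w_k^\top v_{k+1}|\leqslant C\kappa_k/(k\ell_k)$. Thus \eqref{w} and \eqref{path1} give
\begin{equation}\label{west}
|w_k^\top v_k|+|w_k^\top v_{k+1}|=o(\sqrt{\kappa_k}),\qquad\|w_k\|\leqslant C\sqrt{\kappa_k}.
\end{equation}
For ordinary $k$ we have $w_k^\top v_{k+1}=0$ and $A_{k+1}=A_k'+w_kw_k^\top$.

\emph{Step 2: upper bounds for $A_k$.} For $N+3\leqslant k\leqslant2N$, put $Q_k=(A_{k-2}')^{(v_{k-1})}\succeq0$. The indices $k-2$ and $k-1$ are ordinary, so \eqref{keep} gives
\begin{equation}\label{split}
A_{k-1}'=Q_k+w_{k-2}w_{k-2}^\top,\qquad A_k=Q_k+w_{k-2}w_{k-2}^\top+w_{k-1}w_{k-1}^\top .
\end{equation}
If also $k<2N$, let $\Pi_k=I-v_kw_{k-2}^\top/\sqrt{\kappa_{k-2}}$. Then $w_{k-2}^\top\Pi_k=0$, and so
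\[
Q_{k+1}[u]=\min_tA_{k-1}'[u-tv_k]\leqslant Q_k[\Pi_ku].
\]
By \eqref{w} and \eqref{west}, $\|\Pi_k\|\leqslant C$, $\Pi_kv_k=0$, and $\Pi_kv_j=v_j+o(1)$ for $j=k-3,k-2,k-1$. For $k+4\leqslant2N$, the product $\Pi_k\Pi_{k+1}\Pi_{k+2}\Pi_{k+3}$ therefore maps each of $v_k,\ldots,v_{k+3}$ to $o(1)$. By \eqref{path1}, its norm is at most $\e^{-2}$ for large $N_0$. Hence $\|Q_{k+4}\|\leqslant\e^{-4}\|Q_k\|$. Since $Q_{N+3}\preceq A_{N+1}$, we obtain $\|Q_k\|\leqslant C\e^{N-k}\|A_{N+1}\|$.

Now use \eqref{split}, and for the indices $N+2$ and $2N+1$ use $A_{k+1}\preceq A_k+w_kw_k^\top$. This gives
\[
\|A_k\|\leqslant C\e^{N-k}\|A_{N+1}\|+C\kappa_k\qquad(N<k\leqslant2N+1).
\]
In particular, $\|A_{2N+1}\|/\kappa_{2N}\leqslant\frac12\|A_{N+1}\|/\kappa_N+C$ for large $N_0$, so these ratios are bounded. For $k=2N$, both $w_{k-2}$ and $w_{k-1}$ are orthogonal to $v_k$, so $\omega_k=Q_k[v_k]$. We conclude that
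\begin{equation}\label{up}
\|A_k\|\leqslant C\kappa_k\ \text{ for all }k,\qquad\omega_k\leqslant C\e^{-k/2}\ \text{ for special }k.
\end{equation}

\emph{Step 3: $\omega_k\geqslant c\kappa_k$ for ordinary $k$.} For $N+3\leqslant k<2N$, \eqref{split} gives $\omega_k\geqslant\kappa_{k-2}$. For $k=k_0$ and $k=k_0+1$, the bound follows from $A_{k_0}=\kappa_{k_0}I$, $A_{k_0+1}\succeq A_{k_0}'$ and \eqref{path1}.

Let $N>N_0$. Since $A_N\succeq w_{N-1}w_{N-1}^\top$ and $w_{N-1}^\top v_N=0$, \eqref{keep} and \eqref{next} give
\[
A_{N+1}\succeq w_{N-1}w_{N-1}^\top+\tfrac1{16}w_Nw_N^\top .
\]
So $\omega_{N+1}\geqslant\kappa_{N-1}$. Put $t=w_N^\top v_{N+1}/\sqrt{\kappa_{N-1}}=o(1)$ and $\hat w=w_N-tw_{N-1}$. Then $\hat w^\top v_{N+1}=0$ and $\hat w\hat w^\top\preceq32A_{N+1}$. By \eqref{keep}, $32\,\omega_{N+2}\geqslant(\hat w^\top v_{N+2})^2=(1+o(1))\kappa_N$.

\emph{Step 4: closing the induction.} For ordinary $k<K$, Steps 2 and 3 and \eqref{prime} give
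\[
1\leqslant\frac{T_k}{T_{k+1}}\leqslant1+\frac{C\kappa_k}{k^2\ell_k^2}=1+\frac{C}{k(\ln k)^{1/4}},\qquad\|\tau_{k+1}-\tau_k\|\leqslant\frac{C\kappa_k}{k^2\ell_k}\leqslant\frac{C\ell_k}k .
\]
Since $T_{N+1}=N^2$, it follows for large $N_0$ that $N^2/2\leqslant T_k\leqslant N^2$ when $N<k\leqslant2N$. This proves the bounds on $T_K$ in \eqref{H}. For ordinary $k\leqslant K$, \eqref{gd} and \eqref{up} now give $\delta_k\leqslant C\ell_k^2$ and $\|g_k-\nu_k\|\leqslant C\ell_k$.

For special $k$, we use \eqref{up} and $\|A_kv_k\|^2\leqslant\|A_k\|\omega_k$ to get
\[
\delta_k=2\ell_k\sqrt{\omega_k/T_k}\leqslant\e^{-k/4},\qquad\|g_k-\nu_k\|=\|\tau_k'-\tau_k\|=\frac{\|A_kv_k\|}{\sqrt{\omega_kT_k}}\leqslant\frac Ck .
\]
By \eqref{next}, $\|\tau_{k+1}-\tau_k\|\leqslant C/k$ for special $k<K$. Summing over both kinds of indices yields
\begin{equation}\label{tail}
\sum_{k\leqslant j<K}\|\tau_{j+1}-\tau_j\|\leqslant C\sum_{j\geqslant k}\frac{\ell_j}j+\frac Ck\leqslant C\ell_k .
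\end{equation}
So $\|\tau_K\|\leqslant C\ell_{k_0}\leqslant1$ and $\delta_K\leqslant C\ell_K^2\leqslant\ell_K$ for large $N_0$. This proves \eqref{H} for all $k$.

\emph{Step 5: the stated bounds.} By \eqref{tail}, $\nu_k$ has a limit $\nu_*$, and $\|g_k-\nu_*\|\leqslant C\ell_k$. The last coordinate of $s_k$ is $O(\ell_{k_0}\ell_k)$, so \eqref{path1} gives $s_k^\top s_{k+1}\geqslant c\ell_k^2$. Finally, for special $k$,
\[
\rho_kM_k\leqslant k^2\phi(\e^{-k/4})\leqslant C .
\]
This is where the exponent $2$ is needed. By \eqref{gam}, $\|\gamma_k\|\leqslant C\ell_k$ for all $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ex2}]
Put $x_{k_0}=(u_{k_0},0)$ and $x_{k+1}=x_k+s_k$. The first four coordinates of $x_k$ are $u_k$, which converge. Also $\nu_*^\top s_k=-\delta_k+(\nu_*-g_k)^\top s_k=O(\ell_k^2)$ is summable. Hence $x_k$ converges to a point $x^*$.

For a constant $\Lambda>\sup_k\rho_k$, define
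\[
\tilde g_{k_0}=g_{k_0}-s_{k_0},\qquad\tilde g_{k+1}=g_k+\gamma_k-\Lambda s_k .
\]
By Proposition \ref{pro:est}, $(\tilde g_{k+1}-g_{k+1})^\top s_{k+1}\leqslant(C-c\Lambda)\ell_k^2$. Fix $\Lambda$ so large that
\begin{equation}\label{inactive}
(\tilde g_k-g_k)^\top s_k<0\qquad(k\geqslant k_0).
\end{equation}
We also have $\|\tilde g_k-\nu_*\|\leqslant C\ell_k$. Prescribe
\[
f_1(x_k)=f_2(x_k)=F_k:=\sum_{j\geqslant k}\delta_j,\qquad(\nabla f_1(x_k),\nabla f_2(x_k))=\begin{cases}(g_k,\tilde g_k),&k\text{ odd},\\(\tilde g_k,g_k),&k\text{ even}.\end{cases}
\]
Let $j<k$. By \eqref{path2}, $\ell_k\leqslant\ell_j\leqslant C\|x_k-x_j\|$. So all the gradients prescribed at $x_j$ and $x_k$ lie within $C\|x_k-x_j\|$ of $\nu_*$. Moreover,
\[
|F_k-F_j-\nu_*^\top(x_k-x_j)|=\Big|\sum_{i=j}^{k-1}(g_i-\nu_*)^\top s_i\Big|\leqslant C\sum_{i=j}^{k-1}\ell_i^2\leqslant C\|x_k-x_j\|^2 .
\]
The hypotheses of Lemma \ref{lem:Wh} thus hold for each objective, in both orders of $j$ and $k$. We obtain $f_1$ and $f_2$ with Lipschitz gradients and bounded level sets. By continuity, $\nabla f_1(x^*)=\nabla f_2(x^*)=\nu_*\ne0$.

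It remains to check that the sequence is a run of Algorithm \ref{alg}. Suppose that the algorithm has reached $(x_k,B_k)$. Since $B_k^{-1}g_k=-s_k/\alpha_k$, \eqref{inactive} is the condition \eqref{vertex}. So $\lambda^k$ is the vertex that selects $g_k$, and $d_k=s_k/\alpha_k$. Both objectives decrease by $\delta_k=-\D(x_k,s_k)$. By \eqref{orth} and
\[
\tilde g_{k+1}^\top s_k=-\delta_k+(\rho_k-\Lambda)\|s_k\|^2<0,
\]
we have $\D(x_{k+1},s_k)=0$. Thus \eqref{exact} holds and $\xi_k=\delta_k$. The objective selected at $x_k$ has gradient $\tilde g_{k+1}$ at $x_{k+1}$. Therefore
\[
y_k=\gamma_k-\Lambda s_k,\qquad\eta_k=\rho_k-\Lambda<0,\qquad m_k=\Lambda-\rho_k+\phi(\delta_k)=\Lambda .
\]
The algorithm consequently produces the vector \eqref{gam} and the matrix $B_{k+1}$ constructed above.
\end{proof}

\begin{remark}
In this example $\theta_k=-\delta_k/(2\alpha_k)\to0$. The stopping test $|\theta_k|<\varepsilon$ of \cite{YDT} is therefore passed for every $\varepsilon>0$, although $\|d_{SD}(x_k)\|\to\|\nu_*\|\geqslant1$. The examples do not contradict the convergence theorem of \cite{YDT}. They show that its hypothesis on the matrices cannot be dropped.
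\end{remark}

\section{Conclusion}\label{sec:con}
We have located, on the power scale and on the logarithmic scale, the size that a shift based on function decrease needs in order to make the common-matrix BFGS method globally convergent.

(1) With one objective and strong Wolfe steps, $t^p$ is sufficient exactly for $p<1$.

(2) With several objectives, $\ln^{-a}(\e+1/t)$ is sufficient exactly for $a<2$. Changing multipliers break the link between the update and the next direction that Lemma \ref{lem:G} exploits.

(3) Any $a\in(1,2)$ gives a version of MFQNMO with the same cost per iteration, whose global and local analysis needs no assumption on the matrices.

The counterexamples choose the initial matrix and select among the admissible Wolfe steps. We have not determined the thresholds for a particular line search routine, for one objective with weak Wolfe steps, or for several objectives in dimensions two to four.

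\end{document}
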